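\documentclass{article}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Ques}{Question}

\newcommand{\proba}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Recovering a Max-Stable Process from Its Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Consider a max-stable process $X$ with Fr\'echet marginals and a countable index set, and suppose that only the ratios $X_t/X_o$ of one realization are observed. We prove a dichotomy for the level $X_o$: either it is almost surely a function of the ratios, or it almost surely has a real-analytic conditional density on $(0,\infty)$. The laws of $cX$, $c>0$, are mutually singular in the first case and mutually equivalent in the second. The result has a dimension-free quantitative form. For a 1-Fr\'echet process, if some function of the ratios is within $\epsilon$ of $\log X_o$ with probability $p>0$, then the conditional median misses by $\delta\leq1$ or more with probability at most $16\epsilon/(p\delta)$. We also show that a Brown--Resnick process is determined by its ratios if and only if the underlying Gaussian process is unbounded.

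\vspace{0.1in}\noindent{\bf Keywords:} Max-stable process, ratio, zero--one law, equivalence and singularity, holomorphic semigroup, Brown--Resnick process, logistic model
\end{abstract}

\section{Introduction}
Max-stable processes are the standard models for componentwise maxima. A family $X=\{X_t\}_{t\in T}$ of positive random variables is a {\it 1-Fr\'echet process} if, for an independent copy $X'$,
\begin{equation}\label{eq:stable}
aX\vee bX'\eqd(a+b)X\quad\mbox{for all }a,b>0\,.
\end{equation}
Each coordinate then has a distribution function of the form $\exp(-\sigma_t/x)$. See \cite{dehaan84} and \cite{stoev05} for background. We take $T$ finite or countably infinite; a continuous-parameter process can be restricted to a countable dense set. After fixing $o\in T$, we split $X$ into its {\it level} $X_o$ and its {\it ratios}
\[
U=\{X_t/X_o\}_{t\in T}\,.
\]

For two coordinates, \cite{wang11} computed the joint law of the ratio and the level, characterized the regular variation of the ratio, and applied the result to the quotient correlation of \cite{zhang08}, a statistic that sees the data only through ratios. This suggests asking what is discarded on passing from $X$ to $U$. {\it How much do the ratios of one realization reveal about its level?} An equivalent problem is to estimate an unknown unit of measurement $c$, equivariantly, from one observation of $cX$.

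When $T$ is finite, the form of the answer is known. Given the ratios, $1/X_o$ is a rescaled mixture of gamma variables with shapes $1,\dots,|T|$; see \cite{ghoudi98} for two coordinates and Lemma~\ref{lem:gamma} below. This says little when $T$ is large, because rescaled gamma mixtures with unbounded shapes can approximate any law on $(0,\infty)$. For infinite $T$, two behaviors are easy to find. If the coordinates are independent, the law of large numbers recovers the level from the ratios. In the logistic model, a positive stable factor cancels from all the ratios and stays hidden. One might expect many intermediate cases. The level could be recoverable only on some event, or only up to finitely many candidates, or it could be confined to a bounded interval or to a Cantor set.

We show that none of these cases occurs (Theorem~\ref{thm:dichotomy}). Unless the level is a function of the ratios, its conditional law has a real-analytic density on the whole half-line. Consequently the laws of $X$ and $cX$ are either equivalent for every $c$ or singular for every $c\neq1$. No stationarity, path regularity or density assumption is made.

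Behind the dichotomy is an inequality whose constant depends neither on the process nor on the dimension (Theorem~\ref{thm:prediction}). It shows that one number $H$, which we call the {\it resolution} of the ratios, controls both the spread and the smoothness of the conditional law. The optimal error in predicting $\log X_o$ is of order $1/H$. Up to universal constants, $H$ is the mean absolute score of the scale family $\{cX\}$ (Theorem~\ref{thm:score}). Thus an $L^1$ version of the Cram\'er--Rao bound is attained, up to a constant, from a single observation.

We then decide which case holds in several classes of models. The criterion is necessary and sufficient for spectrally discrete processes (Example~\ref{ex:discrete}) and for Brown--Resnick processes (Theorem~\ref{thm:BR}).

Section~\ref{sec:prelim} fixes notation and defines the resolution. Section~\ref{sec:main} derives the main theorems from one estimate, Proposition~\ref{prop:key}. Examples are given in Section~\ref{sec:examples}, and Brown--Resnick processes are treated in Section~\ref{sec:BR}. Section~\ref{sec:proof} proves Proposition~\ref{prop:key}, and Section~\ref{sec:discussion} relates the results to earlier work.

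\section{Preliminaries}\label{sec:prelim}
Multiplying the coordinates by constants, or raising them to a common positive power, does not change the information in the ratios. We therefore assume that all marginals are standard 1-Fr\'echet. By \cite{dehaan84} we may write
\begin{equation}\label{eq:spectral}
X_t=\bigvee_{j\geq1}\Gamma_j^{-1}f_t(s_j)\,,\quad t\in T\,.
\end{equation}
Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, the $s_j$ are i.i.d.\ points of a probability space $(S,\mu)$, independent of the $\Gamma_j$, and the spectral functions $f_t\geq0$ have integral one. Put $L=\log X_o$. Let $P_c$ be the law of $cX$ on $(0,\infty)^T$, and let $\|\cdot\|$ be the total variation norm, so that $\|P_c\|=1$.

A {\it predictor} is a real measurable function $m$ of $U$. A {\it size} is a measurable function $h:(0,\infty)^T\to(0,\infty)$ with $h(cx)=ch(x)$ for all $c>0$. Since $\log h(X)=L+\log h(U)$, the logarithms of sizes are exactly the errors of predictors. We define the {\it resolution} by
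\begin{equation}\label{eq:H}
H=\sup_{m,\,\epsilon>0}\frac{\proba(|L-m(U)|<\epsilon)}{2\epsilon}
=\sup_{h,\,\epsilon>0}\frac{\proba(|\log h(X)|<\epsilon)}{2\epsilon}\,.
\end{equation}
The second expression shows that $H$ does not depend on $o$. Taking $m=0$ and $\epsilon\downarrow0$ gives $H\geq1/e$.

For a finite set $F$ with $o\in F\subset T$, a subscript $F$ refers to the restriction of $X$ to $F$. We have
\begin{equation}\label{eq:HF}
H_F\uparrow H\quad\mbox{as }F\uparrow T\,.
\end{equation}
Indeed, every $m(U)$ is a limit in probability of functions of $U_F$, and the interval in \eqref{eq:H} is open. The next lemma gives lower bounds on $H$ in a similar way.

\begin{Lem}\label{lem:limit}
Let $X^*\in(0,\infty)^d$ be a limit in distribution of vectors of the form $(h_1(X),\dots,h_d(X))$, where the $h_i$ are sizes. For every continuous size $h$ on $(0,\infty)^d$, every $b\in\mathbb R$ and every $\epsilon>0$,
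\[
\proba(|\log h(X^*)-b|<\epsilon)\leq2\epsilon H\,.
\]
In particular, $H=\infty$ if for every $d$ there is such a limit with i.i.d.\ Fr\'echet coordinates.
\end{Lem}
\begin{proof}
The function $e^{-b}h(h_1,\dots,h_d)$ is a size, so the inequality follows from the portmanteau theorem. For the last statement, take the geometric mean and use the law of large numbers.
\end{proof}

For each $t$, the maximum in \eqref{eq:spectral} is almost surely attained by exactly one $j$. Let $N_F$ be the number of indices $j$ that attain it for some $t\in F$, and let $N=\sup_FN_F\leq\infty$. In the terminology of \cite{dombry13}, $N$ counts the {\it extremal functions}. Write $V_F(x)=-\log\proba(X_F\leq x)$, which is homogeneous of degree $-1$. The following lemma is a gamma-type result in the sense of \cite{moller96}. We include the short argument and use it only in the examples.

\begin{Lem}\label{lem:gamma}
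Given $(U_F,N_F)$, the variable $V_F(X_F)=V_F(U_F)/X_o$ has the gamma distribution with shape $N_F$ and scale one.
\end{Lem}
\begin{proof}
Let $\nu$ be the intensity of the nonzero points $(\Gamma_j^{-1}f_t(s_j))_{t\in F}$. Restrict $\nu^{\otimes k}/k!$ to the $k$-tuples that have a strictly positive componentwise maximum and in which each member is strictly largest in some coordinate. Let $\nu_k$ be the image of this measure under the componentwise maximum. The Mecke formula gives
\[
\proba(X_F\in\dd x,\,N_F=k)=e^{-V_F(x)}\nu_k(\dd x)\,.
\]
Since $\nu_k(c\,\cdot)=c^{-k}\nu_k(\cdot)$, in the coordinates $v=V_F(x)$ and $u=x/x_o$ the measure $\nu_k$ is the product of $v^{k-1}\dd v$ and a measure in $u$.
\end{proof}

\section{The Level Given the Ratios}\label{sec:main}
Let $L'$ be a second draw from the conditional law of $L$ given $U$, conditionally independent of $L$. The results of this section rest on the following estimate.

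\begin{Prop}\label{prop:key}
Suppose that $X_o$ is not almost surely equal to a measurable function of $U$. Then $X_o$ almost surely has a conditional density $q_U\in C^\infty(0,\infty)$ given $U$, and there is a number $M\in(0,\infty)$ such that
\begin{equation}\label{eq:smooth}
\esp\sup_{x>0}x^{n+1}|q_U^{(n)}(x)|\leq\frac{n!\,M^{n+1}}\pi\,,\quad n=0,1,\dots,
\end{equation}
and
\begin{equation}\label{eq:spread}
\esp\log\Big(1+\tau^2\tanh^2\frac{L-L'}2\Big)\leq4\log\Big(1+\frac\tau M\Big)\,,\quad\tau>0\,.
\end{equation}
\end{Prop}

The proof is in Section~\ref{sec:proof}. What matters is that the same $M$ appears in both inequalities. By \eqref{eq:smooth}, the conditional law of $L$ is smooth at scale $1/M$. By \eqref{eq:spread}, it is also concentrated at that scale.

\begin{Thm}\label{thm:dichotomy}
For a 1-Fr\'echet process with a countable index set, exactly one of the following holds.
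\begin{itemize}
\item[(a)] $H=\infty$, the process $X$ is almost surely equal to a measurable function of its ratios, and the laws $P_c$, $c>0$, are mutually singular.
\item[(b)] $H<\infty$, the level almost surely has a real-analytic conditional density on $(0,\infty)$ given the ratios, and the laws $P_c$, $c>0$, are mutually equivalent.
\end{itemize}
\end{Thm}
\begin{proof}
If $L=m(U)$ almost surely, then $H=\infty$ and $X=e^{m(U)}U$. The law $P_c$ is carried by $\{x:x_o=ce^{m(x/x_o)}\}$, and these sets are disjoint.

Otherwise Proposition~\ref{prop:key} applies. The conditional density of $L$ is
\begin{equation}\label{eq:p}
p_U(l)=e^lq_U(e^l)\,,
\end{equation}
so \eqref{eq:smooth} with $n=0$ yields
\begin{equation}\label{eq:HM}
H\leq\esp\sup_lp_U(l)\leq M/\pi\,.
\end{equation}
Multiply \eqref{eq:smooth} by $(2M)^{-n}/n!$ and sum over $n$. The sum is finite, so there is an almost surely finite $K$ with
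\[
|q_U^{(n)}(x)|\leq K\,n!\,(2M)^nx^{-n-1}\quad\mbox{for all }n\geq0,\ x>0\,.
\]
Hence $q_U$ is real-analytic. As it is not identically zero, its zeros are isolated. Let $\Pi$ be the law of $U$. In the coordinates (ratios, level), $P_c$ has density $c^{-1}q_u(x/c)$ with respect to $\Pi(\dd u)\,\dd x$. This density is positive almost everywhere for each $c$, which proves equivalence.
\end{proof}

By \eqref{eq:HF}, case (a) holds if and only if the finite-dimensional resolutions $H_F$ are unbounded. In case (b), the value of $H$ determines the accuracy of prediction.

\begin{Thm}\label{thm:prediction}
Suppose that $H<\infty$, and let $m_*(U)$ be the conditional median of $L$. Every predictor $m$ satisfies $\proba(|L-m(U)|\geq\delta)\geq1-2H\delta$, while
\begin{equation}\label{eq:weak}
\proba(|L-m_*(U)|\geq\delta)\leq\frac8{H\delta}\,,\quad0<\delta\leq1\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:derivatives}
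\esp\sup_{x>0}x^{n+1}|q_U^{(n)}(x)|\leq n!\,(200H)^{n+1}\,,\quad n\geq0\,.
\end{equation}
\end{Thm}
\begin{proof}
The first claim restates \eqref{eq:H}. Apply the conditional symmetrization inequality, and then Markov's inequality to \eqref{eq:spread} with $\tau=\coth(\delta/2)$. For $\delta\leq1$ this gives
\begin{equation}\label{eq:25}
\proba(|L-m_*(U)|\geq\delta)\leq2\,\proba(|L-L'|\geq\delta)\leq\frac{8\coth(\delta/2)}{M\log2}\leq\frac{25}{M\delta}\,,
\end{equation}
where we used $\delta\coth(\delta/2)\leq\coth(1/2)<2.164$. Now \eqref{eq:weak} follows from \eqref{eq:HM}. Next take $\delta=1/(4H)$, which is less than one because $H\geq1/e$. The left side of \eqref{eq:25} is then at least $1/2$. Thus $M\leq200H$, and \eqref{eq:smooth} implies \eqref{eq:derivatives}.
\end{proof}

\begin{Rem}
Inequality \eqref{eq:weak} turns occasional accuracy into typical accuracy. If $\proba(|L-m(U)|\leq\epsilon)=p>0$ for some predictor, then $H\geq p/(2\epsilon)$, and so
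\[
\proba(|L-m_*(U)|\geq\delta)\leq\frac{16\epsilon}{p\delta}\,,\quad0<\delta\leq1\,.
\]
Without max-stability no such bound can hold, as a mixture of a narrow and a wide distribution shows. The power of $H\delta$ in \eqref{eq:weak} is optimal; see Example~\ref{ex:logistic}.
\end{Rem}

The smoothness passes to every homogeneous functional of the process, however irregular the functional may be.

\begin{Coro}\label{coro:size}
If $H<\infty$, then for every size $h$ the variable $h(X)$ has a real-analytic density $g$ on $(0,\infty)$, and $x^{n+1}|g^{(n)}(x)|\leq n!\,(200H)^{n+1}$ for all $n\geq0$ and $x>0$. In particular, if the law of one size has an atom, or gives mass zero to an open subinterval of $(0,\infty)$, then the ratios determine $X$.
\end{Coro}
\begin{proof}
As $h(X)=h(U)X_o$, we have $g(x)=\esp[q_U(x/h(U))/h(U)]$. The supremum in \eqref{eq:derivatives} is unchanged when a density is rescaled. We may therefore differentiate under the expectation, which gives the bounds and hence analyticity.
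\end{proof}

The resolution can also be read from the likelihood. Define
\[
J=\lim_{c\downarrow1}\frac{\|P_c-P_1\|}{\log c}\,.
\]
In case (a), $J=\infty$. In case (b), the limit exists and equals $\esp\int|p_U'(l)|\,\dd l$: this quantity bounds each quotient from above, and Fatou's lemma gives the reverse inequality in the limit. If $|T|=d$ and $X$ has a positive $C^1$ density $\varphi$, then $J$ is the mean absolute score of the scale family,
\[
J=\esp\Big|d+\sum_{t\in T}X_t\,\partial_t\log\varphi(X)\Big|\,.
\]

\begin{Thm}\label{thm:score}
There is a universal constant $C$ such that $2H\leq J\leq CH$ for every 1-Fr\'echet process with a countable index set.
\end{Thm}
\begin{proof}
We may assume that $H<\infty$. The lower bound follows from $\int|p_U'|\geq2\sup p_U$ and \eqref{eq:HM}.

For the upper bound, put $\omega(\eta)=\|P_{1+\eta}-P_1\|$ and $\delta=192/H$. Some predictor satisfies $\proba(|L-m(U)|\geq\delta)\leq1/8$. Indeed, if $H\geq64$ we use \eqref{eq:weak} at $64/H$, and otherwise $\delta>3$ and $m=0$ will do. By \eqref{eq:p} and \eqref{eq:derivatives}, $\esp\sup|p_U'|\leq2(200H)^2$. In the formula
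\[
\omega(\eta)=\esp\int|p_U(l-\log(1+\eta))-p_U(l)|\,\dd l\,,
\]
integrate separately over $[m(U)-\delta,\,m(U)+\delta+\eta]$ and its complement. We obtain
\[
\omega(\eta)\leq2(200H)^2(2\delta+\eta)\eta+1/4\,.
\]
Hence $\omega(\eta_0)\leq1/2$ for $\eta_0=\kappa/H$, with a universal $\kappa>0$.

Let $*$ denote convolution with respect to the componentwise maximum. By \eqref{eq:stable}, $P_a*P_b=P_{a+b}$, and therefore
\begin{equation}\label{eq:doubling}
2(P_{2+\eta}-P_2)=(P_{2+2\eta}-P_2)-(P_{1+\eta}-P_1)*(P_{1+\eta}-P_1)\,.
\end{equation}
The norm is submultiplicative and invariant under dilations, so $2\omega(\eta/2)\leq\omega(\eta)+\omega(\eta)^2$. For $\omega_n=\omega(2^{-n}\eta_0)$ this gives first $\omega_n\leq(3/4)^n/2$, and then
\[
2^n\omega_n\leq\omega_0\prod_{j<n}(1+\omega_j)\leq e^2/2\,.
\]
Thus $J\leq e^2/(2\eta_0)=e^2H/(2\kappa)$.
\end{proof}

\begin{Rem}
From one observation of $cX$ we can form the estimator $\widehat c=cX_oe^{-m_*(U)}$, whose logarithmic error is $L-m_*(U)$. The bound $2H\leq J$ holds for any smooth scale family, and says that no equivariant estimator has an error of smaller order than $1/J$. Theorems~\ref{thm:prediction} and~\ref{thm:score} show that for max-stable laws $\widehat c$ attains this order, uniformly over the dimension and the dependence structure.
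\end{Rem}

\section{Examples}\label{sec:examples}
We begin with two sufficient conditions in terms of the spectral representation, one for each case of Theorem~\ref{thm:dichotomy}.

\begin{Prop}\label{prop:spectral}
Let $X$ be given by \eqref{eq:spectral}.
\begin{itemize}
\item[(i)] We have $H\leq\esp\sqrt{N/(2\pi)}$. If $\proba(N<\infty)>0$, then $H<\infty$.
\item[(ii)] If $\{f_t\}_{t\in T}$ is not uniformly integrable, then $H=\infty$.
\end{itemize}
\end{Prop}
\begin{proof}
(i) The logarithm of a gamma variable with shape $k$ has maximal density $\beta_k=k^ke^{-k}/(k-1)!$. By Stirling's bounds,
\begin{equation}\label{eq:beta}
\sqrt k/e\leq\beta_k\leq\sqrt{k/(2\pi)}\,.
\end{equation}
Lemma~\ref{lem:gamma} gives $H_F\leq\esp\beta_{N_F}$, and the first claim follows from \eqref{eq:HF}. The same lemma gives constants $\kappa_k>0$ such that, for every $F$ and every $m$,
\[
\proba(|L-m(U_F)|\geq1)\geq\kappa_k\proba(N_F\leq k)\geq\kappa_k\proba(N\leq k)\,.
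\]
If $\proba(N\leq k)>0$, then \eqref{eq:weak} for $X_F$ bounds $H_F$ uniformly in $F$.

(ii) Choose $t_n$ such that $\int_{\{f_{t_n}>n\}}f_{t_n}\dd\mu$ is bounded away from zero. The subsequence splitting lemma (\cite{albiac06}, Section 5.2) says that along a subsequence there are disjoint sets $A_n$ for which the functions $g_n=f_{t_n}\ind_{S\setminus A_n}$ are uniformly integrable. By our choice of $t_n$, we may assume that $b_n=\int_{A_n}f_{t_n}\dd\mu\to b>0$.

Now $X_{t_n}=Z_n\vee Z_n'$, where the $Z_n$ are independent 1-Fr\'echet variables with scales $b_n$, and $Z_n'$ has spectral function $g_n$. For a set $I$ of $k$ indices and any $K>0$, the scale of $k^{-1}\max_{n\in I}Z_n'$ is at most $K/k+\sup_n\int_{\{g_n>K\}}g_n\dd\mu$. So this scale tends to zero as $k\to\infty$, uniformly in $I$. It follows that the sizes
\[
k^{-1}\max_{(i-1)k<n\leq ik}X_{t_n}\,,\quad i=1,\dots,d,
\]
converge jointly in distribution to i.i.d.\ 1-Fr\'echet variables with scale $b$. Lemma~\ref{lem:limit} applies.
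\end{proof}

\begin{Example}[Two coordinates]
In the setting of \cite{wang11} we have $N\leq2$. The proof of part (i) gives $1/e\leq H\leq4/e^2$. The lower bound is attained under complete dependence and the upper bound under independence.
\end{Example}

\begin{Example}[Bounded processes]\label{ex:bounded}
Suppose that $\int\sup_tf_t\,\dd\mu<\infty$ and $\inf_tX_t>0$ almost surely. For each $\epsilon>0$, only finitely many $j$ satisfy $\Gamma_j^{-1}\sup_tf_t(s_j)>\epsilon$. Hence $N<\infty$ and case (b) holds. Both assumptions are satisfied by sample-continuous standard 1-Fr\'echet processes on compact metric spaces (\cite{gine90}). By Corollary~\ref{coro:size}, the spatial average, the minimum and every spatial quantile of such a process have real-analytic densities.
\end{Example}

\begin{Example}[Spectrally discrete processes]\label{ex:discrete}
Let $X_t=\bigvee_{i\geq1}a_{ti}Z_i$, with i.i.d.\ standard 1-Fr\'echet $Z_i$, $a_{ti}\geq0$ and $\sum_ia_{ti}=1$. Here $N$ is the number of factors that attain the maximum for some $t$.

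In this model $N_F$ is a function of $U_F$. To see this, consider a map $\iota:F\to\mathbb N$ with $a_{t\iota(t)}>0$ for all $t\in F$. The vectors $(\log a_{t\iota(t)}+z_{\iota(t)})_{t\in F}$, $z\in\mathbb R^{\mathbb N}$, form an affine space $E_\iota$ of dimension $|\iota(F)|$. On the event that $\iota(t)$ attains $X_t$ for all $t\in F$, the vector $\log X_F$ agrees with a random vector that has a density on $E_\iota$. On this event it almost surely avoids the countably many spaces $E_{\iota'}$ of lower dimension. Thus $N_F=\min\{\dim E_\iota:\log X_F\in E_\iota\}$ almost surely. This depends only on $U_F$, since each $E_\iota$ is invariant under adding a common constant to all coordinates.

Lemma~\ref{lem:gamma} now gives $H_F=\esp\beta_{N_F}$, and by \eqref{eq:beta},
\[
e^{-1}\,\esp\sqrt N\leq H\leq(2\pi)^{-1/2}\,\esp\sqrt N\,.
\]
Together with Proposition~\ref{prop:spectral}(i), this shows that the ratios determine $X$ if and only if $N=\infty$ almost surely.
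\end{Example}

In general, infinitely many extremal functions are not enough.

\begin{Example}[The logistic model]\label{ex:logistic}
Let $T=\mathbb N$ and $0<\theta<1$. Put $X_n=(\Lambda Z_n)^\theta$, where the $Z_n$ are i.i.d.\ standard 1-Fr\'echet and $\Lambda$ is independent of them with $\esp e^{-s\Lambda}=\exp(-s^\theta)$. This is the usual stable-mixture form of the logistic model (\cite{tawn90}). Each pair has ratio tail index $1/\theta$ in the sense of \cite{wang11}. Since $V_F(X_F)=\Lambda^{-\theta}(\sum_{n\in F}1/Z_n)^\theta\to\infty$, Lemma~\ref{lem:gamma} shows that $N=\infty$ almost surely.

The ratios are functions of $\{Z_n\}$, and they determine $\{Z_n\}$ by the law of large numbers. The conditional law of $L$ is thus a translate of the law of $\theta\log\Lambda$. So case (b) holds, and $H$ is the maximal density of $\theta\log\Lambda$. From $\esp\Lambda^{i\theta\tau}=\Gamma(1-i\tau)/\Gamma(1-i\theta\tau)$ we get
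\[
\esp e^{i\tau(L-L')}=\frac{\sinh(\pi\theta\tau)}{\theta\sinh(\pi\tau)}\leq\theta^{-1}e^{-\pi(1-\theta)|\tau|}\,.
\]
The density of $L-L'$ at zero is a lower bound for $H$, and Fourier inversion gives an upper bound:
\[
\frac{\tan(\pi\theta/2)}{2\pi\theta}\leq H\leq\frac2{\pi^2\sqrt\theta\,(1-\theta)}\,.
\]
As $\theta\uparrow1$, the variable $(L-L')/(1-\theta)$ converges in distribution to a Cauchy variable with scale $\pi$. For any predictor, $\proba(|L-L'|\geq2\delta)\leq2\proba(|L-m(U)|\geq\delta)$. Hence, for every $\lambda>0$,
\[
\liminf_{\theta\uparrow1}\,\inf_m\,\proba(|L-m(U)|\geq\lambda/H)\geq\frac1\pi\arctan\frac1{2\pi\lambda}\,.
\]
The right side is of order $1/\lambda$ for large $\lambda$. Therefore \eqref{eq:weak} cannot hold with any function of $H\delta$ that decays faster.
\end{Example}

\section{Brown--Resnick Processes}\label{sec:BR}
Let $W$ be a centered Gaussian process on $T$, and let $W_1,W_2,\dots$ be independent copies. Put $a_j=-\log\Gamma_j$; these points form a Poisson process with intensity $e^{-a}\dd a$, which we take independent of the $W_j$. The Brown--Resnick process is defined by
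\begin{equation}\label{eq:BR}
\log X_t=\bigvee_{j\geq1}\Big(a_j+W_j(t)-\tfrac12\Var W(t)\Big)\,.
\end{equation}
Its law depends only on the pseudometric $\varrho(s,t)=\{\Var(W(s)-W(t))\}^{1/2}$; see \cite{kabluchko09} and \cite{kabluchko11}. The finite-dimensional laws are continuous in $\varrho$, and tend to independence when all distances tend to infinity. Recall also that $W$ is either almost surely bounded or almost surely unbounded, according as $\esp\sup_tW(t)$ is finite or infinite. In the first case $\sup_tW(t)$ has all exponential moments (see e.g.~\cite{adler07}).

\begin{Thm}\label{thm:BR}
A Brown--Resnick process with a countable index set is almost surely a function of its ratios if and only if $W$ is almost surely unbounded.
\end{Thm}

The proof uses a law of large numbers for the points $a_j$.

\begin{Lem}\label{lem:shot}
Let $k:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, and strictly increasing where it is positive. Suppose that $\kappa_i=\int k(y)^ie^{-y}\dd y\in(0,\infty)$ for $i=1,2$, and put $B(x)=\sum_jk(a_j-x)$. For each $b>0$ there is almost surely a unique $x_b$ with $B(x_b)=b$, and $x_b+\log(b/\kappa_1)\to0$ in probability as $b\to\infty$.
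\end{Lem}
\begin{proof}
By Campbell's formula, $B(x)$ has mean $\kappa_1e^{-x}$ and variance $\kappa_2e^{-x}$. So $B$ is finite, and $e^xB(x)\to\kappa_1$ in probability as $x\to-\infty$. By dominated convergence, $B$ is continuous and tends to zero at $+\infty$. It is strictly decreasing where it is positive. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BR}]
If $W$ is bounded, so is its variance. Then the supremum of the spectral functions is integrable, and the first term in \eqref{eq:BR} shows that $\inf_tX_t>0$. Example~\ref{ex:bounded} gives $H<\infty$. Suppose from now on that $W$ is unbounded. We show that $H=\infty$ in three cases.

\medskip\noindent{\it Case 1: $\varrho$ is unbounded.}
For every $d$, there are $d$-tuples in $T$ whose mutual distances are arbitrarily large. Lemma~\ref{lem:limit} applies.

\medskip\noindent{\it Case 2: $\varrho$ is bounded, but $T$ is not totally bounded.}
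Take an infinite sequence $\{t_n\}$ with mutual distances bounded away from zero. Along a subsequence, $W(t_n)$ converges weakly in $L^2$ to some $W_*$, and $\|W(t_n)-W_*\|_2\to s>0$. By weak convergence, we can pick $d$ of the differences $W(t_n)-W_*$ that are as nearly orthogonal as we wish. So for every $d$ there are $d$-tuples whose mutual distances all tend to $s\sqrt2$. Along these tuples, $X$ converges in distribution to $(X_1^*,\dots,X_d^*)$, where $X^*$ is the Brown--Resnick process built from i.i.d.\ $\mathcal N(0,s^2)$ variables.

Given $\{a_j\}$, the variables $\log X_n^*$ are i.i.d.\ with distribution function $e^{-B(x)}$. Here $B$ is as in Lemma~\ref{lem:shot}, with $k(y)=-\log\Phi(s/2-y/s)$ and $\Phi$ the standard normal distribution function. This $k$ grows quadratically at $+\infty$ and has Gaussian decay at $-\infty$, so the lemma applies. Let $h$ be the order statistic of rank $\lceil de^{-b}\rceil$, which is a continuous size. As $d\to\infty$, $\log h(X_1^*,\dots,X_d^*)\to x_b$ almost surely. Given $\epsilon>0$, choose first $b$ and then $d$ so large that
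\[
\proba\big(|\log h(X_1^*,\dots,X_d^*)+\log(b/\kappa_1)|<\epsilon\big)\geq1/2\,.
\]
Lemma~\ref{lem:limit} gives $H\geq1/(4\epsilon)$.

\medskip\noindent{\it Case 3: $T$ is totally bounded.}
Fix $b>0$. For $\sigma>0$, cover $T$ by finitely many balls of radius $\sigma$. On one of them, with center $t_0$, the expected supremum of $W$ is infinite. We may replace $W$ by $W-W(t_0)$, since this does not change the law of $X$. Start with $\{t_0\}$ and add the points of the ball one at a time. Each step raises the expected maximum by at most $\sigma$. We obtain a finite set $F=F_\sigma$ with
\[
\max_{t\in F}\Var W(t)\leq\sigma^2\quad\mbox{and}\quad\Big|\esp\max_{t\in F}W(t)-\sqrt b\Big|\leq\sigma\,.
\]
Let $x_b$ be given by Lemma~\ref{lem:shot} with $k(y)=(y\vee0)^2$. We claim that
\begin{equation}\label{eq:min}
\min_{t\in F_\sigma}\log X_t\Rightarrow x_b\quad\mbox{as }\sigma\downarrow0\,.
\end{equation}
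As the minimum is a size, Lemmas~\ref{lem:limit} and~\ref{lem:shot} then give $H=\infty$ on letting $b\to\infty$.

To prove \eqref{eq:min}, condition on $\{a_j\}$. Let $n$ be the number of $j$ with $a_j>x_b$, and put $w(t)=(W_1(t),\dots,W_n(t))$. For a unit vector $v\in\mathbb R^n$, the variable $\max_F\langle v,w(t)\rangle$ has the law of $\max_FW$. Its variance is at most $\sigma^2$, by the Gaussian Poincar\'e inequality, so it tends to $\sqrt b$ in probability. Applying this to finite nets of the unit sphere gives
\begin{equation}\label{eq:ball}
\max_{t\in F}|w(t)|\leq\sqrt b+o_P(1)\,.
\end{equation}

If $\max_{j\leq n}(a_j+W_j(t))\leq x_b-\eta$ for some $t\in F$ and $\eta>0$, then
\[
|w(t)|^2\geq\sum_{j\leq n}(a_j-x_b+\eta)^2\geq b+\eta^2\,.
\]
By \eqref{eq:ball}, it follows that $\min_F\log X_t\geq x_b-o_P(1)$.

For the opposite bound, take the unit vector $v=(x_b-a_j)_{j\leq n}/\sqrt b$, and let $t_*$ be the first maximizer of $\langle v,w(t)\rangle$ in a fixed ordering of $F$. Then $\langle v,w(t_*)\rangle\to\sqrt b$, and \eqref{eq:ball} forces $w(t_*)\to\sqrt b\,v$ in probability. Thus $a_j+W_j(t_*)\to x_b$ for each $j\leq n$. The point $t_*$ is independent of $\{W_j\}_{j>n}$. Hence $\max_{j>n}(a_j+W_j(t_*))$ is stochastically smaller than $\max_{j>n}(a_j+\sigma|\xi_j|)$, with i.i.d.\ standard normal $\xi_j$. Since $a_j\sim-\log j$ and $|\xi_j|=O(\sqrt{\log j})$, the latter maximum tends to $a_{n+1}\leq x_b$ as $\sigma\downarrow0$. Therefore $\log X_{t_*}\leq x_b+o_P(1)$, which proves \eqref{eq:min}.
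\end{proof}

\begin{Rem}
The concentration and net argument in Case 3 is the one used by \cite{milman71} for Dvoretzky's theorem. Case 2 shows that an infinite exchangeable Brown--Resnick sequence with $\varrho>0$ is determined by its ratios, in contrast with the exchangeable logistic sequence of Example~\ref{ex:logistic}.
\end{Rem}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:proof}
We regard $\{P_c\}$ as a convolution semigroup and study its resolvent. Uncertainty about the level makes the resolvent a strict contraction at one point. Scaling then bounds it up to the imaginary axis, where it becomes a conditional Fourier transform.

Let $\Pi$ be the law of $U$, and let $Q_u$ be the conditional law of $Y=1/X_o$ given $U=u$. As $Y$ is standard exponential, all moments of $Q_u$ are finite for $\Pi$-almost every $u$. Put $Y'=e^{-L'}$ and
\[
D=\frac{|Y-Y'|}{Y+Y'}=\tanh\frac{|L-L'|}2\,.
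\]
The hypothesis of the proposition says that $\proba(D>0)>0$.

\medskip\noindent{\it Step 1: The resolvent.}
For complex measures $\nu,\nu'$ on $(0,\infty)^T$, let $\nu*\nu'$ be the image of $\nu\otimes\nu'$ under the componentwise maximum. Then $\|\nu*\nu'\|\leq\|\nu\|\,\|\nu'\|$. For $\operatorname{Re}\lambda>0$, define the complex measure
\[
R_\lambda(\cdot)=\int_0^\infty e^{-\lambda c}P_c(\cdot)\,\dd c\,.
\]
The integral is taken set by set, so no continuity of $c\mapsto P_c$ in norm is needed. From $P_a*P_b=P_{a+b}$ and Fubini's theorem,
\begin{equation}\label{eq:resolvent}
R_\lambda-R_{\lambda'}=(\lambda'-\lambda)R_\lambda*R_{\lambda'}\,,\qquad
R_\lambda^{*(n+1)}=\frac1{n!}\int_0^\infty c^ne^{-\lambda c}P_c\,\dd c\,.
\end{equation}
For $a>0$, the dilation $x\mapsto ax$ preserves total variation and maps $R_{a\lambda}$ to $a^{-1}R_\lambda$. Hence
\begin{equation}\label{eq:scaling}
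\|R_{a\lambda}\|=a^{-1}\|R_\lambda\|\,.
\end{equation}
We set
\[
\rho(\tau)=\|R_{1+i\tau}\|\quad\mbox{and}\quad M=\limsup_{\epsilon\downarrow0}\|R_{\epsilon+i}\|\,.
\]

\medskip\noindent{\it Step 2: A strict contraction.}
We show that, for $\tau>0$,
\begin{equation}\label{eq:contraction}
\rho(\tau)\leq\exp\Big\{-\frac14\,\esp\log(1+\tau^2D^2)\Big\}<1\,.
\end{equation}
Let $\{(C_j,U_j,Y_j)\}$ be a Poisson process with intensity $c^{-1}e^{-c}\dd c\,\Pi(\dd u)Q_u(\dd y)$. The $C_j$ are the jumps of a gamma process up to time one, so $G=\sum_jC_j$ is standard exponential. Given $\{C_j\}$, the processes $U_j/Y_j$ are independent copies of $X$, and so $\widetilde X=\bigvee_jC_jU_j/Y_j$ has law $P_G$. Therefore
\begin{equation}\label{eq:Rgamma}
R_{1+i\tau}(A)=\esp\big[e^{-i\tau G}\ind_{\{\widetilde X\in A\}}\big]\,.
\end{equation}

Put $x_j=C_j/Y_j$. The points $(x_j,U_j,Y_j)$ form a Poisson process with intensity $x^{-1}e^{-xy}\dd x\,\Pi(\dd u)Q_u(\dd y)$. Write $\psi_u(z)=\int e^{-zy}Q_u(\dd y)$. By the marking theorem, the points $(x_j,U_j)$ have intensity $x^{-1}\psi_u(x)\dd x\,\Pi(\dd u)$. Given these points, the $Y_j$ are independent, with laws $e^{-x_jy}Q_{U_j}(\dd y)/\psi_{U_j}(x_j)$.

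Now $\widetilde X=\bigvee_jx_jU_j$ is a function of the points $(x_j,U_j)$, while $G=\sum_jx_jY_j$. Condition on these points in \eqref{eq:Rgamma}, and then use the generating functional of the Poisson process:
\begin{align*}
\rho(\tau)&\leq\esp\prod_j\frac{|\psi_{U_j}((1+i\tau)x_j)|}{\psi_{U_j}(x_j)}\\
&=\exp\Big\{-\esp\int_0^\infty\big(\psi_U(x)-|\psi_U((1+i\tau)x)|\big)\frac{\dd x}x\Big\}\,.
\end{align*}
For $0\leq b\leq a\leq1$ we have $a-b\geq(a^2-b^2)/2$. The difference in the last integrand is thus at least
\[
\frac12\,\esp\Big[e^{-x(Y+Y')}\big(1-\cos(\tau x(Y-Y'))\big)\,\Big|\,U\Big]\,.
\]
Since $\int_0^\infty e^{-ax}(1-\cos bx)x^{-1}\dd x=\frac12\log(1+b^2/a^2)$, we obtain \eqref{eq:contraction}.

\medskip\noindent{\it Step 3: Reaching the imaginary axis.}
Let $0<\epsilon<1$. By \eqref{eq:resolvent},
\[
\|R_{\epsilon+i\tau}\|\leq\rho(\tau)+(1-\epsilon)\rho(\tau)\|R_{\epsilon+i\tau}\|\,.
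\]
The left side is finite and $\rho(\tau)<1$, so $\|R_{\epsilon+i\tau}\|\leq\rho(\tau)/(1-\rho(\tau))$. Use \eqref{eq:scaling} and let $\epsilon\downarrow0$ to get
\begin{equation}\label{eq:Mrho}
M\leq\frac{\tau\rho(\tau)}{1-\rho(\tau)}<\infty\quad\mbox{for every }\tau>0\,.
\end{equation}

\medskip\noindent{\it Step 4: Fourier inversion.}
In the coordinates (ratios, level), $P_c$ is the image of $\Pi(\dd u)Q_u(\dd y)$ under $(u,y)\mapsto(u,c/y)$. Substituting $c=xy$ in \eqref{eq:resolvent}, we see that $R_\lambda^{*(n+1)}$ has density
\[
\frac{x^n}{n!}\int y^{n+1}e^{-\lambda xy}Q_u(\dd y)
\]
with respect to $\Pi(\dd u)\,\dd x$. The $L^1$ norm of this density is at most $\|R_\lambda\|^{n+1}$. Take $\lambda=\epsilon+i$ and let $\epsilon\downarrow0$. Dominated convergence in $y$ and Fatou's lemma in $(u,x)$ give
\begin{equation}\label{eq:In}
\esp I_n(U)\leq n!\,M^{n+1}\,,\quad\mbox{where }I_n(u)=\int_0^\infty x^n\Big|\int y^{n+1}e^{-ixy}Q_u(\dd y)\Big|\,\dd x\,.
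\end{equation}

For almost every $u$, all the $I_n(u)$ are finite. For such $u$, Fourier inversion shows that the finite measure $y^{n+1}Q_u(\dd y)$ has a $C^n$ density whose $n$th derivative is bounded by $I_n(u)/\pi$. In particular, $X_o=1/Y$ has a conditional density $q_u\in C^\infty(0,\infty)$, and the density of $y^{n+1}Q_u(\dd y)$ is $y^{n-1}q_u(1/y)$. We now use the classical identity
\[
\frac{\dd^n}{\dd y^n}\big[y^{n-1}q(1/y)\big]=(-1)^ny^{-n-1}q^{(n)}(1/y)\,,
\]
which it suffices to check on monomials. It yields $\sup_xx^{n+1}|q_u^{(n)}(x)|\leq I_n(u)/\pi$, and \eqref{eq:smooth} follows from \eqref{eq:In}.

The case $n=0$ shows that $M>0$. Then \eqref{eq:Mrho} can be written as $1/\rho(\tau)\leq1+\tau/M$. Combined with \eqref{eq:contraction}, this is \eqref{eq:spread}.\qed

\section{Discussion}\label{sec:discussion}
We compare the results with three lines of earlier work.

\medskip\noindent{\it Ratios and levels.}
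The law of the ratio of a standard bivariate Fr\'echet vector determines the law of the vector, and this fact underlies the estimator of \cite{caperaa97}. It concerns distributions, whereas Theorem~\ref{thm:dichotomy} concerns a single realization. The closest results on realizations that we know are the bivariate formulas of \cite{ghoudi98} and \cite{wang11}, and the description by \cite{dombry13} of a max-stable process given finitely many of its values. The event $\{N_F=1\}$ is studied by \cite{dombry18}. For threshold exceedances, homogeneity separates the radial size from the relative profile; see \cite{hentschel26} for the resulting link with compositional data. Theorem~\ref{thm:BR} shows how different maxima can be: the profile may determine the size.

\medskip\noindent{\it Equivalence and singularity.}
Dichotomies are classical for products of equivalent measures (\cite{kakutani48}) and for Gaussian measures (\cite{feldman58}, \cite{hajek58}). \cite{marques91} obtained dichotomies for certain sum-stable processes. Theorem~\ref{thm:dichotomy} covers the scale multiples of every 1-Fr\'echet process with a countable index set. It does not extend to arbitrary pairs of max-stable laws, even in dimension two. For independent standard 1-Fr\'echet $Z_1,Z_2,Z_3$, the law of $(Z_1\vee Z_3,Z_2\vee Z_3)/2$ charges the diagonal and also has an absolutely continuous part. It is therefore neither equivalent nor singular to the law of $(Z_1,Z_2)$.

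\medskip\noindent{\it Holomorphic semigroups.}
Several ideas in the proofs come from operator theory. That a small gain over a trivial norm bound can force regularity is the theme of the zero--two law of \cite{ornstein70} and of the criterion for holomorphy of \cite{kato70}. Step 3 is the usual perturbation of a resolvent. Identity \eqref{eq:doubling} is a version of the squaring identity, commonly attributed to Coulhon, that proves the zero--one law for operator semigroups. Scaling was used by \cite{yosida60} to obtain holomorphy under stable subordination; see also \cite{carasso91}. There the stable density is known in advance to be smooth. Here no density is given, and the gain in \eqref{eq:contraction} comes only from the failure of the ratios to determine the level.

\medskip
The criterion $\sup_FH_F=\infty$ is necessary and sufficient, but in general it is not expressed through the spectral functions. Proposition~\ref{prop:spectral} leaves open the processes that have uniformly integrable spectral functions and infinitely many extremal functions. Both cases occur there, as the exchangeable logistic and Brown--Resnick sequences show.

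\begin{Ques}
Within this class, find a necessary and sufficient condition on $\{f_t\}_{t\in T}$ for the ratios to determine the process.
\end{Ques}

\end{document}
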